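# Linear Programming SVM Classifiers: The Exact Learning Exponent

Claude

*Autonomous unpublished manuscript*

The linear programming support vector machine replaces the Hilbert norm penalty of the classical soft margin classifier by the sum of the expansion coefficients. Wu and Zhou (2005) bounded its misclassification error in terms of an approximation exponent $\beta$, a capacity exponent $s$ and a Tsybakov noise exponent $q$. We determine the exact worst-case learning exponent under their hypotheses. It equals
$$\frac{\beta(q+1)}{\beta(q+2)+(q+1)\min\{s/2,1\}},$$
and it exceeds theirs for all values of the parameters. The lower bound holds for all trade-off parameters simultaneously, so no tuning rule can avoid it. For $s<2$ the two bounds agree up to a constant, the rate is attained by validation, and the linear programming SVM is polynomially slower in the worst case than the quadratic programming SVM. For deterministic distributions, in contrast, it is minimax optimal.

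## 1 Introduction

Soft margin support vector machines (SVMs) come in two classical forms. The classifier of Cortes and Vapnik (1995) is computed by quadratic programming (QP). The variant proposed by Vapnik (1998), which aims at fewer support vectors, is computed by linear programming (LP). This paper determines the statistical cost of the second choice.

Let $X$ be a compact metric space, $Y=\{1,-1\}$, and $\rho$ a Borel probability measure on $X\times Y$ with marginal $\rho_X$. A function $f:X\to\mathbb R$ predicts $\operatorname{sgn}f(x)$, where $\operatorname{sgn}0=1$. Its misclassification error is $\mathcal R(f)=\operatorname{Prob}\{\operatorname{sgn}f(x)\ne y\}$. This error is minimized by the Bayes rule $f_c=\operatorname{sgn}f_\rho$, where $f_\rho(x)=\mathbf E(y|x)$. Given an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$ and the hinge loss $V(y,t)=(1-yt)_+$, put
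$$\mathcal E(f)=\int V(y,f(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^mV(y_i,f(x_i)).$$

Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. Elements of $\overline{\mathcal H}_K=\mathcal H_K+\mathbb R$ are written $f=f^*+b$. The LP-SVM with parameter $C>0$ solves
$$\min_{\alpha\in\mathbb R_+^m,\ b\in\mathbb R}\Big\{\mathcal E_{\mathbf z}\Big(\sum_{i=1}^m\alpha_iy_iK_{x_i}+b\Big)+\frac1C\sum_{i=1}^m\alpha_i\Big\}.\tag{1.1}$$
For any measurably chosen solution, $f_{\mathbf z}$ denotes the resulting function and $\Omega_{\mathbf z}=\sum_i\alpha_i$ its penalty. The QP-SVM with parameter $\widetilde C>0$ is
$$\widetilde f_{\mathbf z}\in\arg\min_{f\in\overline{\mathcal H}_K}\Big\{\mathcal E_{\mathbf z}(f)+\frac1{2\widetilde C}\|f^*\|_K^2\Big\}.\tag{1.2}$$

The hypothesis space in (1.1) changes with the sample. Wu and Zhou (2005) handled this by using $\widetilde f_{\mathbf z}$ as a competitor in (1.1), a device they called a stepping stone. They then bounded the sample error over a ball of $\mathcal H_K$ containing $f_{\mathbf z}^*$.

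We keep the stepping stone, which turns out to lose nothing in the worst case, and replace the sample error analysis. The functions with bounded coefficient sum have only half the capacity exponent of a Hilbert ball. A chaining argument that approximates from below then shows that the sample error is governed by covering numbers at a constant radius. Finally, we construct problems on which (1.1) underfits when $C$ is below a threshold and overfits when $C$ is above it. In both cases its error matches the upper bound.

## 2 Main Results

Let $\pi(f)=\max\{-1,\min\{f,1\}\}$ and $\Delta(f)=\mathcal E(\pi(f))-\mathcal E(f_c)$. The function $h=1-f_c\,\pi(f)$ takes values in $[0,2]$ and satisfies
$$V(y,\pi(f)(x))-V(y,f_c(x))=yf_c(x)h(x),\qquad \Delta(f)=\int|f_\rho|\,h\,d\rho_X.\tag{2.1}$$
Since $h\ge1$ wherever $\operatorname{sgn}f\neq f_c$, we have the comparison inequality of Zhang (2004),
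$$\mathcal R(f)-\mathcal R(f_c)\le\Delta(f)\le2.$$
Our upper bounds are for $\Delta$, and our lower bounds are for the excess misclassification error itself. The hypotheses are those of Wu and Zhou (2005).

**Definition 2.1.** The *regularization error* is
$$\mathcal D(C)=\inf_{f\in\overline{\mathcal H}_K}\Big\{\mathcal E(f)-\mathcal E(f_c)+\frac1{2C}\|f^*\|_K^2\Big\}.$$
The pair $(K,\rho)$ has *approximation exponent* $\beta\in(0,1]$ if
$$\mathcal D(C)\le c_\beta C^{-\beta}\qquad\forall C>0.\tag{H1}$$

**Definition 2.2.** For $T\subseteq X$ put $\|f\|_T=\sup_{x\in T}|f(x)|$. Let $\mathcal N_T(\mathcal F,t)$ be the least number of closed $\|\cdot\|_T$-balls of radius $t$ that cover $\mathcal F$, and let $\mathcal B_1$ be the unit ball of $\mathcal H_K$. The kernel has *capacity exponent* $s>0$ if
$$\log\mathcal N_X(\mathcal B_1,t)\le c_st^{-s}\qquad\forall t>0.\tag{H2}$$
This is condition (H2′) of Wu and Zhou.

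**Definition 2.3.** The measure $\rho$ has *noise exponent* $q\in[0,\infty]$ (Tsybakov 2004) if
$$\rho_X\{|f_\rho|\le c_qt\}\le t^q\qquad\forall t>0.\tag{H3}$$
For $q=\infty$ this means $|f_\rho|\ge c_\infty$ almost everywhere, and formulas in $q$ are read as limits. We may assume $0<c_q\le1$.

Under (H1)–(H3), Theorem 3 of Wu and Zhou (2005) gives the LP-SVM, at any fixed confidence, every learning exponent below
$$\min\Big\{\frac{2\beta}{1+\beta},\ \frac{\beta(q+1)}{\beta(q+2)+s(1+\beta)(q+1)}\Big\}.\tag{2.2}$$
For the QP-SVM, Wu, Ying and Zhou (2007) obtained every exponent below
$$\min\Big\{\frac{2\beta}{1+\beta},\ \frac{\beta(q+1)}{\beta(q+2)+(q+1-\beta)s/2}\Big\};$$
see also Steinwart and Christmann (2008, Chapter 7).

Later work on coefficient penalties has treated other settings. Shi, Feng and Zhou (2011) studied least squares regression. Tong, Chen and Yang (2013) studied convex classification losses under conditions on the input space and the marginal distribution. Huang, Shi and Suykens (2014) studied the ramp loss. We know of no improvement of (2.2) for (1.1) under (H1)–(H3), and of no lower bound specific to this algorithm.

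We treat two cases together.

- **Case I.** (H2) holds with $0<s<2$. Put $p=s/2$ and $\ell_m=1$.
- **Case II.** $K$ is an arbitrary Mercer kernel. Put $p=1$ and $\ell_m=\log^2(4m)$.

Throughout, $c$ denotes positive constants that depend only on $\kappa$ and on the exponents and constants of the hypotheses in force. Our first theorem holds for every distribution. It measures noise by
$$\psi(\tau)=\int(\tau-|f_\rho|)_+\,d\rho_X.$$

**Theorem 1.** *There is a constant $c_0\ge1$, depending only on $\kappa$ and, in Case I, on $s$ and $c_s$, with the following property. If $0<\eta,\tau\le1$, $r\ge1$ and*
$$0<C\le\frac{\tau m\,r^{1-p}}{c_0\ell_m},\tag{2.3}$$
*then*
$$\mathbf E\,\Delta(f_{\mathbf z})\le4\eta\mathcal R(f_c)+4\mathcal D(\eta C)+2\psi(\tau)+\frac{5c_0\ell_mr^p}{\tau m}.$$

Set $a=1$ in Case I and $a=c_q/c_0$ in Case II. We begin with deterministic distributions, for which $q=\infty$ and $c_q=1$.

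**Theorem 2.** *Assume (H1) and $\mathcal R(f_c)=0$. Put*
$$\theta_0=\frac{\beta}{\beta+p(1-\beta)},\qquad C=a\,(m/\ell_m)^{\theta_0/\beta}.$$
*Then $\mathbf E\,\mathcal R(f_{\mathbf z})\le c\,(\ell_m/m)^{\theta_0}$.*

*Conversely, let $0<s<2$ and $0<\beta\le1$. For every $m$ there is a kernel with $\kappa\le1$, satisfying (H2) with $c_s$ depending only on $s$, for which every learning algorithm has expected error at least $m^{-\theta_0}/16$ on some deterministic distribution satisfying (H1) with $c_\beta=2$.*

The corresponding exponent of Wu and Zhou is $\min\{2\beta/(1+\beta),\ \beta/(\beta+s)\}$, which is smaller than $\theta_0$. The next two theorems are the main result.

**Theorem 3.** *Assume (H1) and (H3). Put*
$$\theta=\frac{\beta(q+1)}{\beta(q+2)+p(q+1)},\qquad C_m=a\,(m/\ell_m)^{\theta(1+\beta)/\beta}.\tag{2.4}$$
*For every $C\in[C_m/2,C_m]$,*
$$\mathbf E\{\mathcal R(f_{\mathbf z})-\mathcal R(f_c)\}\le\mathbf E\,\Delta(f_{\mathbf z})\le c\,(\ell_m/m)^\theta.\tag{2.5}$$
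*In particular, for $0<\delta<1$ we have $\Delta(f_{\mathbf z})\le c\delta^{-1}(\ell_m/m)^\theta$ with confidence $1-\delta$. We also have, with confidence $1-\delta$,*
$$\Delta(f_{\mathbf z})\le c\log(4/\delta)\max\big\{(\ell_m/m)^\theta,\ m^{-2\beta/(1+\beta)}\big\}.\tag{2.6}$$

Compared with (2.2), the bound (2.5) replaces $s(1+\beta)$ by $\min\{s/2,1\}$ and removes the ceiling $2\beta/(1+\beta)$. For $\beta=s=1$ and $q=\infty$, for example, the exponent rises from $1/3$ to $2/3$.

**Theorem 4.** *Let $0<s<2$, $0<\beta\le1$ and $0\le q\le\infty$, and define $\theta$ by (2.4) with $p=s/2$. There are positive constants $c,c_\beta,c_s,m_0$, depending only on $s,\beta,q$, for which the following holds. Call $(X,K,\rho)$ admissible if $\kappa\le\sqrt2$ and (H1)–(H3) hold with $c_\beta$, $c_s$ and $c_q=1/4$.*

(i) *For each $m\ge m_0$ there is an admissible triple such that, with probability at least $1/2$, every solution of (1.1) for every $C>0$ satisfies*
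$$\mathcal R(f_{\mathbf z})-\mathcal R(f_c)\ge c\,m^{-\theta}.$$

(ii) *If $\beta<1$, a single admissible triple has this property for all $m\ge m_0$, with the lower bound $c\,m^{-\theta}/\log^2m$.*

**Remark 2.1.** Condition (H2) with an exponent $s'<2$ implies (H2) with every $s\ge2$. Letting $s'\to2$ in Theorem 4 shows that the exponent in (2.5) cannot be increased for $s\ge2$ either. We do not determine the best logarithmic factor in that range. The lower bounds concern the worst kernel allowed by the hypotheses, and a particular kernel may do better.

Wu and Zhou (2005, Remark 2.4) asked whether the LP-SVM admits better rates than the QP-SVM, and how to choose $C$ adaptively. The following corollaries answer both questions under (H1)–(H3) with $s<2$.

**Corollary 2.1.** *Assume (H1)–(H3) with $s<2$. Define $\widetilde\theta>\theta$ by $1/\widetilde\theta=1/\theta-\frac12\min\{p,1-p\}$. The QP-SVM with $\widetilde C=m^{\widetilde\theta/\beta}$ satisfies $\mathbf E\,\Delta(\widetilde f_{\mathbf z})\le c\,m^{-\widetilde\theta}$. Hence, on the triple of Theorem 4(ii), the expected excess error of the LP-SVM, however it is tuned, exceeds that of the QP-SVM by a factor of at least $c\,m^{\widetilde\theta-\theta}/\log^2m$ for $m\ge m_0$.*

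**Corollary 2.2.** *Assume (H1)–(H3) with $s<2$. Solve (1.1) for $C=2^j$, where $j$ runs over the integers in $[0,\log^2m]$. Among the resulting functions let $\widehat f$ minimize $\mathcal E_{\mathbf z'}(\pi(f))$, where $\mathbf z'$ is a second independent sample of size $m$. Then $\mathbf E\,\Delta(\widehat f)\le c\,m^{-\theta}$.*

## 3 Capacity of the Hypothesis Space

For a finite set $T\subseteq X$ let
$$\mathcal A_T=\Big\{\sum_{x\in T}\alpha_xK_x:\ \alpha_x\in\mathbb R,\ \sum_{x\in T}|\alpha_x|\le1\Big\}.$$
The small capacity of such sets was exploited in learning theory by Smola et al. (2000) and by Shi, Feng and Zhou (2011). The next lemma is an instance of the entropy duality argument of Tomczak-Jaegermann (1987). See Karvonen and Santin (2026) for a recent use of that duality with kernels.

**Lemma 3.1.** *If $\log\mathcal N_T(\mathcal B_1,t)\le At^{-2p}$ for all $t>0$, then*
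$$\log\mathcal N_T(\mathcal A_T,t)\le\frac{16^pA}{1-2^{-p}}\,t^{-p}\qquad\forall t>0.$$

*Proof.* Let $P(t)$ be the least number of subsets of $\mathcal A_T$, each of $\|\cdot\|_T$-diameter at most $t$, that cover $\mathcal A_T$. Then $\mathcal N_T(\mathcal A_T,t)\le P(t)$, and $P(t)=1$ for $t\ge2\kappa^2$.

For $f,g\in\mathcal A_T$, write $f-g=\sum\alpha_xK_x$ with $\sum|\alpha_x|\le2$. The reproducing property gives
$$\|f-g\|_K^2=\sum_{x\in T}\alpha_x(f-g)(x)\le2\|f-g\|_T.$$
A subset of diameter at most $2t$ therefore lies in a translate of $2\sqrt t\,\mathcal B_1$. It can be covered by $\mathcal N_T(\mathcal B_1,\sqrt t/4)$ balls of radius $t/2$. Thus
$$\log P(t)\le\log P(2t)+16^pAt^{-p}.$$
Iterating and summing the geometric series proves the lemma. □

**Lemma 3.2.** *Let $J=\lceil\log_2(2m)\rceil$ and $\mathcal F_{T,n}=n^{1/p}\mathcal A_T+\mathbb R$. There is a constant $c_0\ge288$, with the dependence stated in Theorem 1, such that for $|T|\le2m$ and $n\in\mathbb N$,*
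$$\sum_{j=1}^J2^{-j}\log\mathcal N_T\big(\pi(\mathcal F_{T,n}),2^{-j}\big)\le\frac{c_0\ell_m}{288}\,n.$$

*Proof.* In Case I, Lemma 3.1 applies with $A=\max\{c_s,1\}$.

In Case II we use the dual Sudakov inequality (Pajor and Tomczak-Jaegermann 1986). It states that, for any norm on a finite-dimensional Euclidean space, the Euclidean unit ball can be covered by at most $\exp\{c(\mathbf E\|G\|/t)^2\}$ balls of radius $t$ in that norm. Here $G$ is a standard Gaussian vector and $c$ is absolute. Apply it to $\operatorname{span}\{K_x:x\in T\}\subseteq\mathcal H_K$ with the norm $\|\cdot\|_T$. Orthogonal projection onto this span preserves values on $T$, and $\mathbf E\|G\|_T\le\kappa\sqrt{2\log(4m)}$. So Lemma 3.1 applies with $A=c\log(4m)\ge1$.

Put $r=n^{1/p}$. Functions in $r\mathcal A_T$ are bounded by $\kappa^2r$, so restricting the offset to $|b|\le1+\kappa^2r$ leaves $\pi(\mathcal F_{T,n})$ unchanged. Since $\pi$ is a contraction, for $0<t\le1$ we get
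$$\log\mathcal N_T(\pi(\mathcal F_{T,n}),t)\le\log\mathcal N_T\Big(\mathcal A_T,\frac t{2r}\Big)+\log\Big(1+\frac{2(1+\kappa^2r)}t\Big)\le cAn\,t^{-p}.\tag{3.1}$$
Finally, $\sum_{j\le J}2^{-j(1-p)}$ is bounded in Case I and equals $J$ in Case II. □

## 4 Error Decomposition

The following proposition rearranges the stepping stone of Wu and Zhou (2005, Lemma 3.1 and Proposition 4.1). We keep the penalty inside the sample error
$$\mathcal S=\Delta(f_{\mathbf z})-2\big\{\mathcal E_{\mathbf z}(\pi(f_{\mathbf z}))-\mathcal E_{\mathbf z}(f_c)\big\}-\frac2C\,\Omega_{\mathbf z}.$$

**Proposition 4.1.** *For $0<\eta\le1$ and $f_0\in\overline{\mathcal H}_K$,*
$$\Delta(f_{\mathbf z})\le\mathcal S+2\eta\,\mathcal E_{\mathbf z}(f_c)+2(1+\eta)\Big\{\mathcal E_{\mathbf z}(f_0)-\mathcal E_{\mathbf z}(f_c)+\frac{\|f_0^*\|_K^2}{2\eta C}\Big\}.$$

*Proof.* Take $\widetilde C=\eta C$. By the dual form of (1.2) (Vapnik 1998), there is a solution with
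$$\widetilde f_{\mathbf z}^*=\sum_i\widetilde\alpha_iy_iK_{x_i},\qquad 0\le\widetilde\alpha_i\le\widetilde C/m,\qquad \sum_i\widetilde\alpha_iy_i=0.$$
Hence
$$\sum_i\widetilde\alpha_i=\sum_i\widetilde\alpha_i\big(1-y_i\widetilde f_{\mathbf z}(x_i)\big)+\|\widetilde f_{\mathbf z}^*\|_K^2\le\eta C\,\mathcal E_{\mathbf z}(\widetilde f_{\mathbf z})+\|\widetilde f_{\mathbf z}^*\|_K^2.$$
This solution is feasible in (1.1). Using $2\eta\le1+\eta$ and then optimality in (1.2), we obtain
$$\mathcal E_{\mathbf z}(f_{\mathbf z})+\frac{\Omega_{\mathbf z}}C\le(1+\eta)\mathcal E_{\mathbf z}(\widetilde f_{\mathbf z})+\frac{\|\widetilde f_{\mathbf z}^*\|_K^2}C\le(1+\eta)\Big\{\mathcal E_{\mathbf z}(f_0)+\frac{\|f_0^*\|_K^2}{2\eta C}\Big\}.$$
The claim follows because $\mathcal E_{\mathbf z}(\pi(f_{\mathbf z}))\le\mathcal E_{\mathbf z}(f_{\mathbf z})$. □

## 5 Probability Inequalities

We bound $\mathcal S$ through a process with a negative offset, as Liang, Rakhlin and Sridharan (2015) do for the square loss. The use of uniform covers to control a localized loss class appears in Srebro, Sridharan and Tewari (2010). Here we approximate each function from below, so that a single linear offset pays for all links of the chain.

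**Lemma 5.1.** *Let $Q$ be a probability measure on a finite set $T$, and write $Q(g)=\int g\,dQ$. Let $L$ be a random linear functional on $\mathbb R^T$ such that*
$$|L(g)|\le2\|g\|_T,\qquad\mathbf E\,e^{L(g)}\le e^{3Q(g^2)/m}\qquad\forall g\in\mathbb R^T.\tag{5.1}$$
*Then for $\mathcal G\subseteq[0,2]^T$, $J\in\mathbb N$, $\tau>0$ and $\lambda=\tau m/96$,*
$$\mathbf E\exp\Big\{\lambda\sup_{h\in\mathcal G}\Big(L(h)-\frac\tau2Q(h)-2^{2-J}\Big)\Big\}\le\exp\Big\{2\sum_{j=1}^J2^{-j}\log\mathcal N_T(\mathcal G,2^{-j})\Big\}.$$

*Proof.* Put $t_j=2^{-j}$ and $M_j=\mathcal N_T(\mathcal G,t_j)$, and fix a minimal cover at each radius $t_j$. For $h\in\mathcal G$ choose a center $\bar h_j$ within distance $t_j$ of $h$. Set $h_0=0$ and $h_j=(\bar h_j-t_j)_+$ for $j\ge1$. Then
$$0\le h_j\le h\le h_j+2t_j\qquad(j\ge0).$$
So the link $d_j=h_j-h_{j-1}$ satisfies $|d_j|\le\min\{h,4t_j\}$. As $h$ varies, it ranges over a set $D_j$ of at most $M_j^2$ functions. At every point where $h>0$,
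$$\sum_j\frac{d_j^2}{t_j}\le\sum_{j:\,4t_j\le h}16t_j+\sum_{j:\,4t_j>h}\frac{h^2}{t_j}\le8h+8h=16h.\tag{5.2}$$
Where $h=0$, all links vanish and the same bound holds. Define
$$W_j=\max_{d\in D_j}\Big\{\frac\lambda{t_j}L(d)-\frac{3\lambda^2}{t_j^2m}Q(d^2)\Big\}.$$
By (5.1), $\mathbf Ee^{W_j}\le M_j^2$ and $L(h-h_J)\le2^{2-J}$. Since $48\lambda^2/m=\lambda\tau/2$, inequality (5.2) gives
$$\lambda\Big(L(h)-\frac\tau2Q(h)-2^{2-J}\Big)\le\sum_{j=1}^Jt_jW_j\qquad\forall h\in\mathcal G.$$
As $\sum t_j\le1$, Hölder's inequality yields $\mathbf E\exp(\sum t_jW_j)\le\prod M_j^{2t_j}$. □

Next we allow the class to depend on the sample. As in Cannon et al. (2002), we pass to a class determined by a double sample. Write $\psi_{\mathbf z}(\tau)=\frac1m\sum_i(\tau-|f_\rho(x_i)|)_+$.

**Proposition 5.1.** *Let $J\in\mathbb N$ and $H\ge1$. For each $T\subseteq X$ with $|T|\le2m$ and each $n\in\mathbb N$, let $\mathcal F_{T,n}$ be a class of functions satisfying*
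$$\sum_{j=1}^J2^{-j}\log\mathcal N_T(\pi(\mathcal F_{T,n}),2^{-j})\le Hn.$$
*Let $\mathbf z\mapsto(g_{\mathbf z},n_{\mathbf z})$ be a measurable rule with $g_{\mathbf z}\in\mathcal F_{T,n_{\mathbf z}}$ for every such $T$ containing $x_1,\dots,x_m$. Then for each $\tau>0$ there is a random variable $U$ with $\mathbf Ee^U\le1$ such that*
$$\Delta(g_{\mathbf z})=2\big\{\mathcal E_{\mathbf z}(\pi(g_{\mathbf z}))-\mathcal E_{\mathbf z}(f_c)\big\}+\psi(\tau)+\psi_{\mathbf z}(\tau)+2^{3-J}+\frac{192}{\tau m}(3Hn_{\mathbf z}+U).\tag{5.3}$$
*In particular, $\mathbf EU\le0$ and $\operatorname{Prob}\{U>t\}\le e^{-t}$.*

*Proof.* Draw $m$ independent pairs from $\rho_X\otimes\rho_X$. In each pair let a fair coin decide which point is $x_i$ and which is $x_i'$, and then draw $y_i$ from $\rho(\cdot|x_i)$. This produces the sample $\mathbf z$ and an independent sample $(x_i')$ from $\rho_X$.

Condition on the pairs, leaving the coins and labels random. The set $T=\{x_i,x_i':i\le m\}$ and the empirical measure $Q$ of these $2m$ points are now fixed. Write $\mu=|f_\rho|$ and
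$$L(g)=\frac1m\sum_{i=1}^m\Big\{\frac34\big[(\mu g)(x_i')-(\mu g)(x_i)\big]+\big[\mu(x_i)-y_if_c(x_i)\big]g(x_i)\Big\}.$$
The summands are independent and centered. The $i$th is at most $\frac34|g(x_i')|+\frac54|g(x_i)|$ in absolute value, so its square is at most the fixed number $3(g(x_i)^2+g(x_i')^2)$. Hoeffding's lemma gives (5.1).

Let $h=1-f_c\,\pi(g_{\mathbf z})$ and $\lambda=\tau m/96$. By (2.1),
$$\frac1{2m}\sum_i(\mu h)(x_i')-\big\{\mathcal E_{\mathbf z}(\pi(g_{\mathbf z}))-\mathcal E_{\mathbf z}(f_c)\big\}=L(h)-\frac12Q(\mu h).\tag{5.4}$$
Set
$$U'=\lambda\Big(L(h)-\frac12Q(\mu h)-Q\big((\tau-\mu)_+\big)-2^{2-J}\Big)-3Hn_{\mathbf z}.$$
Since $0\le h\le2$, we have $\frac12(\tau-\mu)h\le(\tau-\mu)_+$. Therefore
$$U'\le\lambda\Big(L(h)-\frac\tau2Q(h)-2^{2-J}\Big)-3Hn_{\mathbf z}.$$
The class $1-f_c\,\pi(\mathcal F_{T,n})$ has the same covering numbers as $\pi(\mathcal F_{T,n})$. Apply Lemma 5.1 to each of these classes and sum over $n$. This gives
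$$\mathbf Ee^{U'}\le\sum_{n\ge1}e^{2Hn-3Hn}\le1,$$
conditionally on the pairs and hence unconditionally.

Finally let $U=\mathbf E(U'|\mathbf z)$. Jensen's inequality gives $\mathbf Ee^U\le1$. Evaluating the conditional expectation by (5.4) and (2.1) gives (5.3). □

## 6 Rate Analysis

*Proof of Theorem 1.* Apply Proposition 5.1 to $f_{\mathbf z}$, using the classes and the integer $J$ of Lemma 3.2, with $H=c_0\ell_m/288$ and $n_{\mathbf z}=\max\{1,\lceil\Omega_{\mathbf z}^p\rceil\}$. Since $p\le1\le r$,
$$n_{\mathbf z}\le1+\Omega_{\mathbf z}^p\le2r^p+r^{p-1}\Omega_{\mathbf z}.$$
Condition (2.3) then yields
$$\frac{576Hn_{\mathbf z}}{\tau m}\le\frac{4c_0\ell_mr^p}{\tau m}+\frac2C\,\Omega_{\mathbf z}.$$
Also $2^{3-J}\le4/m\le c_0\ell_mr^p/(\tau m)$. Hence
$$\mathcal S\le\psi(\tau)+\psi_{\mathbf z}(\tau)+\frac{5c_0\ell_mr^p+192\,U}{\tau m}.\tag{6.1}$$
Insert this into Proposition 4.1 and take expectations. Using $\mathcal E(f_c)=2\mathcal R(f_c)$ and taking the infimum over $f_0$ completes the proof. □

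In the next two proofs, put $B=(c_0/c_q)^{1/(1-p)}$ in Case I and $B=1$ in Case II. In both cases $B\ge1$ and $c_qB^{1-p}/c_0=a$. Since $\Delta\le2$, we may assume that the target rate $\varepsilon$ is at most 1.

*Proof of the upper bound in Theorem 2.* Let $\varepsilon=(\ell_m/m)^{\theta_0}$, so that $m/\ell_m=\varepsilon^{-1-p(1-\beta)/\beta}$. Take $\eta=\tau=1$ and $r=B\varepsilon^{-(1-\beta)/\beta}$. The right side of (2.3) equals $a\varepsilon^{-1/\beta}=C$. Moreover,
$$\mathcal R(f_c)=\psi(1)=0,\qquad \mathcal D(C)\le c\varepsilon,\qquad \ell_mr^p/m=B^p\varepsilon.$$
Theorem 1 gives the result. □

*Proof of Theorem 3.* Let $\varepsilon=(\ell_m/m)^\theta$, and take
$$\eta=\varepsilon,\qquad\tau=c_q\varepsilon^{1/(q+1)},\qquad r=B\varepsilon^{-1/\beta}.$$
From $1/\theta=1+1/(q+1)+p/\beta$ and (H3), we get
$$\frac{\tau m}{\ell_m}=c_q\varepsilon^{-1-p/\beta},\qquad\psi(\tau)\le\tau\rho_X\{|f_\rho|<\tau\}\le\varepsilon.\tag{6.2}$$
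Thus the right side of (2.3) equals $C_m$, and $\ell_mr^p/(\tau m)=B^p\varepsilon/c_q$. Since $\eta C\ge\frac a2\varepsilon^{-1/\beta}$, (H1) gives $\mathcal D(\eta C)\le c\varepsilon$. Theorem 1 proves (2.5), and Markov's inequality gives the first confidence bound.

To prove (2.6), put $\bar\varepsilon=\max\{\varepsilon,m^{-2\beta/(1+\beta)}\}$ and $t=\log(4/\delta)\geq1$. Keep $\tau$ and $r$, but now define $\eta$ by $\eta C=\frac a2\bar\varepsilon^{-1/\beta}$. Then $\eta\le\varepsilon$. By (H1) there is $f_0=f_0^*+b_0$ with
$$\mathcal E(f_0)-\mathcal E(f_c)+\frac{\|f_0^*\|_K^2}{2\eta C}\le c\bar\varepsilon.$$
Truncating $b_0$ to $|b_0|\le1+\|f_0^*\|_X$ does not increase the loss at any point. We may therefore assume
$$\|f_0\|_X\le c\,\bar\varepsilon^{(\beta-1)/(2\beta)}\le c\,m\bar\varepsilon.$$
Consider the random variables
$$\xi_1=V(y,f_0(x))-V(y,\pi(f_0)(x)),\quad\xi_2=V(y,\pi(f_0)(x))-V(y,f_c(x)),\quad\xi_3=(\tau-|f_\rho(x)|)_+.$$
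We claim that each of them satisfies
$$0\le\mathbf E\xi\le c\bar\varepsilon,\qquad|\xi|\le c\,m\bar\varepsilon,\qquad\mathbf E\xi^2\le c\,m\bar\varepsilon^2.$$
The first two bounds follow from the choice of $f_0$ and from (6.2), which also gives $1\le1/\tau\le c\,m\bar\varepsilon$. For the nonnegative variables $\xi_1$ and $\xi_3$, they imply the third. For $\xi_2$, put $h=1-f_c\,\pi(f_0)$ and use (2.1) together with
$$\xi_2^2=h^2\le2h\le\frac2\tau\big(|f_\rho|h+2\xi_3\big).$$
This proves the claim.

By Bernstein's inequality, each of the three empirical means is at most $ct\bar\varepsilon$ outside an event of probability $e^{-t}$. Outside a fourth such event, $U\le t$. Substituting these bounds and $\mathcal E_{\mathbf z}(f_c)\le2$ into (6.1) and Proposition 4.1 proves (2.6). □

*Proof of Corollary 2.1.* Let
$$\zeta=\tfrac12\min\{p,1-p\},\qquad \varepsilon=m^{-\widetilde\theta},\qquad \tau=c_q\varepsilon^{1/(q+1)},\qquad J=\lceil\log_2(2/\varepsilon)\rceil.$$
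Take $\mathcal F_{T,n}=n^{1/s}\mathcal B_1+\mathbb R$. Treating the offset as in (3.1) gives $\log\mathcal N_T(\pi(\mathcal F_{T,n}),t)\le cn\,t^{-2p}$ for $t\le1$. Because $p-\zeta>\max\{0,2p-1\}$, Proposition 5.1 applies to $\widetilde f_{\mathbf z}$ with $H=c\varepsilon^{\zeta-p}$ and $n_{\mathbf z}\le1+\|\widetilde f^*_{\mathbf z}\|_K^{2p}$.

Here $\tau m=c_q\varepsilon^{\zeta-1-p/\beta}$ and $\widetilde C=\varepsilon^{-1/\beta}\ge1/\varepsilon$. Young's inequality gives
$$\frac{576Hn_{\mathbf z}}{\tau m}\le c\,\varepsilon^{1-p}\widetilde C^{-p}\big(1+\|\widetilde f_{\mathbf z}^*\|_K^{2p}\big)\le c\varepsilon+\frac{\|\widetilde f_{\mathbf z}^*\|_K^2}{\widetilde C}.$$
By (5.3), optimality in (1.2) and $\psi(\tau)\le\varepsilon$, we conclude that $\mathbf E\Delta(\widetilde f_{\mathbf z})\le2\mathcal D(\widetilde C)+c\varepsilon\le c\varepsilon$. The comparison with the LP-SVM follows from Theorem 4(ii). □

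*Proof of Corollary 2.2.* Condition on $\mathbf z$, and let $\mathcal F$ be the finite set of candidates. Apply Proposition 5.1 to the sample $\mathbf z'$ with $\mathcal F_{T,n}=\mathcal F$, $n_{\mathbf z'}=1$, $H=1+\log|\mathcal F|$ and $J=\lceil\log_2(2m)\rceil$. With $\varepsilon$ and $\tau$ as in (6.2), this gives
$$\mathbf E\big(\Delta(\widehat f)\,\big|\,\mathbf z\big)\le2\min_{f\in\mathcal F}\Delta(f)+c\varepsilon+cH\varepsilon^{1+p/\beta}.$$
The factor $H\varepsilon^{p/\beta}$ is bounded. For large $m$ the grid meets $[C_m/2,C_m]$, so (2.5) applies. The remaining values of $m$ are absorbed into $c$. □

## 7 Lower Bounds

Fix $p=s/2<1$, $\beta$ and $q$. For integers $k\ge0$ put
$$N_k=2^k,\qquad r_k=N_k^{1/p},\qquad\epsilon_k=r_k^{-\beta},\qquad\tau_k=\epsilon_k^{1/(q+1)},$$
$$R_k^2=r_k\epsilon_k\ge1,\qquad\sigma_k^2=\frac{N_k}{r_k}\le1,\qquad M_k=\frac{N_k}{\tau_k\epsilon_k}=\epsilon_k^{-1/\theta}.$$
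The ratio $M_{k+1}/M_k$ does not depend on $k$. Let $\Lambda=160M_{k+1}/M_k$ and $\gamma=1/(4\Lambda)$.

Let the index set $I$ be a singleton or, if $\beta<1$, possibly all of $\mathbb N$. Take a Hilbert space with orthonormal basis $\{e_k,e_k',e_{kj}:k\in I,\ 1\le j\le N_k\}$. Let $X$ consist of the points
$$o=0,\qquad u_k=\frac{e_k+e_k'}{R_k},\qquad v_k=\frac{\epsilon_ke_k'}{R_k},\qquad w_{kj}=\sigma_ke_{kj},$$
and let $K(x,x')=\langle x,x'\rangle$. If $I=\mathbb N$, these points tend to $o$ as $k\to\infty$. So $X$ is compact and $K$ is a Mercer kernel with $\kappa\le\sqrt2$. The space $\mathcal H_K$ consists of the functions $\langle g,\cdot\rangle$, with norm $\|g\|$.

Given weights $\omega_k>0$ with $\sum_{k\in I}\omega_k\le1/30$, define $\rho$ as follows.

| $x$ | $\rho_X\{x\}$ | $f_\rho(x)$ |
|---|---|---|
| $u_k$ | $\gamma\omega_k\epsilon_k$ | $-1$ |
| $v_k$ | $\omega_k$ | $1/3$ |
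| $w_{kj}$ | $\omega_k\epsilon_k/(\tau_kN_k)$ | $\tau_k/3$ |
| $o$ | the remainder, at least $9/10$ | $1/3$ |

The point $o$ will fix the offset. The pair $u_k,v_k$ will cause an error when $C$ is small, and the points $w_{kj}$ will cause errors when $C$ is large.

**Lemma 7.1.** *These triples satisfy (H1)–(H3) with $c_q=1/4$ and with $c_\beta,c_s$ depending only on $s$ and $\beta$.*

*Proof.* For (H3), if $q=\infty$ then $|f_\rho|\ge1/3$ everywhere. If $q<\infty$ and $t<1$, the set $\{|f_\rho|\le t/4\}$ contains only points $w_{kj}$ with $\tau_k\le t$. Its measure is at most $\sum_{\tau_k\le t}\omega_k\tau_k^q\le t^q$.

For (H1), consider
$$f=1-\sum_{k\in I,\ r_k\le C}2R_k\langle e_k,\cdot\rangle.$$
It equals $f_c$ except at the points $u_k$ with $r_k>C$, where it equals 1. Hence
$$\mathcal D(C)\le2\sum_{k\in I,\ r_k>C}r_k^{-\beta}+\frac2C\sum_{k\in I,\ r_k\le C}r_k^{1-\beta}\le c_\beta C^{-\beta}.$$
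Indeed, either there is only one term, or $\beta<1$ and both sums are geometric.

For (H2) it suffices to consider $t<\sqrt2$. Round every value of $f\in\mathcal B_1$ toward zero to a multiple of $t$. The rounded functions form a cover of radius $t$, and we count them.

At $u_k$ and $v_k$ we have $|f|\le\sqrt2/R_k$. Only $O(\log(2/t))$ of these points can have a nonzero rounded value, and each has at most $5/t$ possible values. They contribute $O(\log^2(5/t))=O(t^{-s})$ to the logarithm of the count.

The rounded values $tn_{kj}$ at the points $w_{kj}$ satisfy $\sum t^2n_{kj}^2/\sigma_k^2\le1$, by Bessel's inequality. With $\lambda=t^{-s}$ and $\xi_k=N_k/\lambda$, this reads $\sum\xi_k^{1/p-1}n_{kj}^2\le\lambda$. The number of integer solutions is at most
$$e^\lambda\prod_{k\in I}\Big(\sum_{n\in\mathbb Z}\exp\{-\xi_k^{1/p-1}n^2\}\Big)^{N_k}\le\exp\Big\{\lambda+\lambda\sum_{k\in I}\xi_k\log\coth\big(\tfrac12\xi_k^{1/p-1}\big)\Big\}.$$
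Here we used $\sum_ne^{-v|n|}=\coth(v/2)$. Each term of the last sum is at most $c\min\{\xi_k^{1/2},\xi_k^{-1}\}$, and $\xi_{k+1}=2\xi_k$. The sum is therefore bounded by a constant depending only on $s$. □

**Proposition 7.1.** *There are $k_0$ and $c>0$, depending only on $s,\beta,q$, with the following property. Suppose $k\in I$, $k\ge k_0$ and*
$$40M_k\le m\omega_k\le\Lambda M_k.\tag{7.1}$$
*Then, with probability at least $1/2$, every solution of (1.1) for every $C>0$ satisfies $\mathcal R(f_{\mathbf z})-\mathcal R(f_c)\ge c\,\omega_k\epsilon_k$.*

*Proof.* We omit the index $k$. Let $n^\pm(x)$ be the number of occurrences of $(x,\pm1)$ in the sample. Put $n=n^++n^-$ and $\nu=\min\{n^-,\ n^+-n^-\}$. The total loss at $x$, as a function of the value $t=f(x)$, is
$$F_x(t)=n^+(x)(1-t)_++n^-(x)(1+t)_+.$$
This function is convex and $n(x)$-Lipschitz. Its one-sided slopes at $t=1$ show that
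$$F_x(t)-F_x(1)\ge\nu(x)\,|t-1|.\tag{7.2}$$

*Step 1: an event that does not depend on $C$.* By (7.1), $m\omega\epsilon\ge40N$. Chebyshev's inequality shows that
$$\nu(o)>m/4,\qquad\nu(v)\ge m\omega/4,\qquad n(u)\le2\gamma m\omega\epsilon\tag{7.3}$$
hold with probability tending to one as $k\to\infty$, uniformly under (7.1).

Call $w_j$ *reversed* if $n^-(w_j)-n^+(w_j)\ge1/\tau$. The mean $\bar n$ of $n(w_j)$ satisfies $\bar n\tau^2=m\omega/M\in[40,\Lambda]$. By Chernoff's bound, $n(w_j)\notin[\bar n/2,2\bar n]$ with probability at most $2e^{-5}$. By Markov's inequality, with probability at least $1-4e^{-5}$, at least $N/2$ of these counts lie in that interval.

Condition on $x_1,\dots,x_m$, and consider a point $w_j$ whose count $l$ lies in the interval. A sum $S$ of $l$ fair signs has $\mathbf ES^4\le3l^2$. The Paley–Zygmund inequality and symmetry give $\operatorname{Prob}\{S\le-\sqrt l/2\}\ge3/32$. Also $\sqrt l/2\ge1/\tau$.

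The actual labels at $w_j$ have mean $\tau/3$. Under their law, the likelihood ratio of the fair signs has second moment $(1-\tau^2/9)^{-l}\le e^\Lambda$. By the Cauchy–Schwarz inequality, $w_j$ is reversed with conditional probability at least $c_*=(3/32)^2e^{-\Lambda}$.

These events are conditionally independent for different $j$. Another use of Chebyshev's inequality shows that, for $k\ge k_0$, with probability at least $1/2$ both (7.3) holds and at least $c_*N/4$ points are reversed. Fix such a sample, any $C>0$, and any solution of (1.1), with function $f=f^*+b$.

*Step 2: the offset is 1.* We have $f(o)=b$ and $n(o)\ge3\nu(o)>3m/4$. Suppose $b\ne1$, and replace $b$ by 1. By (7.2), the total loss at $o$ decreases by more than $m|b-1|/4$. The total loss elsewhere increases by less than this amount, and the penalty is unchanged. This contradicts optimality, so $b=1$.

*Step 3: $C\le C^*:=\Lambda r/(\omega\epsilon)$.* Write $\alpha(x)=\sum_{i:x_i=x}\alpha_iy_i$. The points $u,v$ are orthogonal to all other points of $X$, so
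$$f(u)-1=\frac{2\alpha(u)+\epsilon\alpha(v)}{R^2},\qquad f(v)-1=\frac{\epsilon\alpha(u)+\epsilon^2\alpha(v)}{R^2}.$$
Since $R^2=r\epsilon$, it follows that
$$f(u)-1=\frac2\epsilon\big(f(v)-1\big)-\frac{\alpha(v)}r.\tag{7.4}$$
Setting all coefficients at $u$ and $v$ to zero makes $f(u)=f(v)=1$ and changes no other value. This cannot lower the objective. By (7.2)–(7.4),
$$\frac\omega4|f(v)-1|+\frac{|\alpha(v)|}C\le2\gamma\omega\epsilon\,|f(u)-1|\le\frac\omega\Lambda|f(v)-1|+\frac{|\alpha(v)|}{2C^*}.$$
As $\Lambda>4$ and $C\le C^*$, this forces $f(v)=1$ and $\alpha(v)=0$. Then $f(u)=1$ by (7.4). So $u$ is misclassified, and the excess error is at least $\gamma\omega\epsilon$.

*Step 4: $C>C^*$.* Suppose that $f(w_j)>-1$ at a reversed point. Increase the coefficient of one observation $(w_j,-1)$ by a small $t>0$. This lowers $f(w_j)$ by $\sigma^2t$ and changes no other value. On $(-1,\infty)$ the slopes of $F_{w_j}$ are at least $1/\tau$, so the objective changes by at most
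$$t\Big(\frac1C-\frac{\sigma^2}{m\tau}\Big).$$
This is negative, because $m\tau/\sigma^2=mr/(M\epsilon)\le C^*$ by (7.1). Hence $f(w_j)\le-1$ at every reversed point, although $f_c(w_j)=1$. The excess error is at least
$$\frac{c_*N}4\cdot\frac{\omega\epsilon}{\tau N}\cdot\frac\tau3=\frac{c_*\omega\epsilon}{12}.\qquad\square$$

*Proof of Theorem 4.* For (i), let $k$ be the largest integer with $40M_k\le m/30$, and take $I=\{k\}$ and $\omega_k=1/30$. For (ii), take $I=\mathbb N$ and $\omega_k=1/(60k^2)$, and let $k$ be the largest integer with $40M_k\le m\omega_k$.

In both cases $k\ge k_0$ for large $m$. Maximality of $k$ gives (7.1), where in (ii) we use $\omega_k\le4\omega_{k+1}$. Since $2^k\le M_k\le m$, we have $\epsilon_k\ge m^{-\theta}$ and $k\le\log_2m$. Lemma 7.1 and Proposition 7.1 complete the proof. □

*Proof of the lower bound in Theorem 2.* We use the classical argument based on unobserved points (see Devroye, Györfi and Lugosi 1996). Choose $k\ge0$ with $m^{1-\theta_0}/2<N_k\le m^{1-\theta_0}$, and keep only the points $o,w_{k1},\dots,w_{kN_k}$. Then $\kappa\le1$, and the count in Lemma 7.1 gives (H2) with $c_s$ depending only on $s$.

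Give each $w_{kj}$ mass $1/(2m)$ and an arbitrary deterministic label. Give $o$ the remaining mass and the label 1. Testing with the functions $1$ and $f_c$ shows that
$$\mathcal D(C)\le\min\Big\{\frac{N_k}m,\ \frac{2N_k^{1/p}}C\Big\}\le2\Big(\frac{N_k}m\Big)^{1-\beta}N_k^{\beta/p}C^{-\beta}\le2C^{-\beta}.$$
Each $w_{kj}$ is absent from the sample with probability at least $1/2$. Averaged over independent fair choices of the labels, the expected error of any algorithm is thus at least $N_k/(8m)\ge m^{-\theta_0}/16$. Some choice of labels gives at least this average. □
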